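# DOUBLE DESCENT AND ADAPTATION IN THE NORMAL MIXTURE SIEVE

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unpenalized maximum likelihood is studied for univariate normal mixtures with $m\le n$ terms, whose individual standard deviations are bounded below by a floor $\sigma$ that is at least a fixed power of $1/n$. The true density is assumed to be bounded, to have tails lighter than every power, and to vary by a bounded factor over short intervals. Up to a factor $n^{o(1)}$, the $L_1$ error is at most the best trade-off between approximation error and number of terms, plus $\min(m,1/\sigma)\sqrt{(\sigma+1/n)/n}$. The added term is also a lower bound when, by polynomial margins, the sieve is larger than necessary, $m$ is less than $n$, and $m\sigma$ differs from 1. Thus, for a normal mixture, the error first rises and then falls as the floor is lowered. The single choice $m=\lceil\sqrt n\,\rceil$, $\sigma=1/n$ attains the minimax exponent for every order of local relative smoothness above $1/2$, with no model selection.

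Density estimation  Mixture model  Method of sieves  Maximum likelihood  Oracle inequality  Double descent

## 1. INTRODUCTION

To estimate a density by a normal mixture, one must decide how many terms to allow and how narrow they may become. Priebe and Marchette [1] let the number of terms grow with the sample and gave each term its own variance, so that the data would determine the local smoothing. They analyzed their procedure through maximum likelihood over a sieve [2, 3]. They asserted a root-$n$ rate at finite mixtures if the sieve grows slowly enough, left other rates open, and suggested that individual variances make the sieve more powerful.

Later theory has treated both freedoms as costs. Entropy bounds for the sieve estimator [4, 5] charge about $\sqrt{m/n}$ for $m$ terms, so that $m$ must be matched to the unknown density. Adaptive rates have been obtained by adding a penalty [6] or a prior [7, 8]. Individual variances make the likelihood unbounded [9], and work on constraining them has concentrated on consistency for a fixed number of terms [10, 11]. The closest results without a penalty concern a known common variance. There the estimator limits its own number of terms [12] and adapts to finite mixtures [13, 14], but the model contains only analytic densities.

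We show that the cost of superfluous terms is a different quantity from $\sqrt{m/n}$. For the regular univariate densities defined in Section 2, and a polynomial floor $\sigma$ on the standard deviations, it is at most

$$\Delta=m_*\sqrt{\frac{\sigma+1/n}{n}},\qquad m_*=\min(m,1/\sigma),\tag{1}$$

up to a factor $n^{o(1)}$. Under the further conditions of Theorem 2 it is no smaller.

As $\sigma$ decreases, $\Delta$ rises to about $\sqrt{m/n}$ at $\sigma=1/m$, and then falls to about $m/n$. This is a double descent in the sense of reference [15]. It is caused by the nearly singular terms that a variance constraint is meant to suppress. A spare term can always gain likelihood by fitting a narrow fluctuation of the sample, an effect noticed in its simplest form by Hartigan [16]. We prove that this gain acts as a penalty on every other term, while the narrow terms themselves have little effect in $L_1$.

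Section 2 defines the sieve and the class of densities. Section 3 proves the upper and lower bounds. Section 4 applies them to the three densities simulated in reference [1].

## 2. MIXTURE SIEVES

Let $X_1,\dots,X_n$ be independent with density $f$ on the line. Write $\phi_{\mu,s}$ for the normal density with mean $\mu$ and standard deviation, or *scale*, $s$. Put

$$S(m,\sigma)=\Big\{\sum_{j=1}^m\pi_j\phi_{\mu_j,s_j}:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ s_j\ge\sigma\Big\}.$$

This is the sieve $S_m^4$ of reference [1] with only its variance floor retained. Let $\hat f$ be any maximizer of the likelihood over $S(m,\sigma)$.

We call $f$ *regular* if it is bounded and there is a constant $K$ such that, for each $\epsilon>0$ and all sufficiently small $t>0$,

$$f(x)\ge t\ \Longrightarrow\ |x|\le t^{-\epsilon}\ \text{ and }\ K^{-1}\le f(y)/f(x)\le K\ \text{ for }|y-x|\le t^{\epsilon}.$$

Continuity is not required. Polynomial tails and abrupt edges of the support are excluded.

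A regular $f$ is *$\beta$-smooth* if, with the same quantifiers, each $x$ with $f(x)\ge t$ has a polynomial $p_x$ of degree less than $\beta$ such that

$$|f(y)-p_x(y)|\le t^{-\epsilon}f(x)|y-x|^\beta\quad\text{for }|y-x|\le t^\epsilon .$$

Our benchmark is the usual one for an oracle that chooses the number of terms:

$$\rho=\min_{1\le k<m}\ \inf_{g\in S(k,\sigma)}\Big\{\|\sqrt f-\sqrt g\|_2+\sqrt{k/n}\Big\}.$$

The following heuristic explains equation (1) when $m\sigma$ is small. There are about $1/\sigma$ places for a term of scale $\sigma$, and each of the best $m$ gains about $\log(1/m\sigma)$ in log-likelihood. A wider term has fewer places to choose from, so it cannot gain as much from noise. The spare terms therefore go to the floor, where each carries mass about $\sqrt{1+n\sigma}/n$. The main difficulty in proving this is that overlapping terms can cancel one another's fluctuations almost exactly.

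## 3. RESULTS

Fix a regular $f$ and a constant $A\ge1$. Throughout,

$$2\le m\le n,\qquad n^{-A}\le\sigma\le1,\qquad L=\log n,$$

and $n$ is large. The letters $c,C$ denote positive constants, and $P$ denotes a deterministic factor $n^{o(1)}$, so that $\log P=o(L)$. These may change from line to line. They may depend on $f$, $A$, fixed exponents and earlier factors $P$, but not on $m$, $\sigma$ or the data.

A quantity is *negligible* if it is $O(e^{-cL^2})$. We write $G\approx H$ if $G-H$ is negligible uniformly and in $L_1$ on the set considered. Negligible terms are omitted from inequalities.

Put $F=nf$ and $F(I)=\int_IF$. By regularity there are $R=n^{o(1)}\ge1$ and $r=n^{-o(1)}\le1$ such that $\int_{|x|>R}(1+|x|)f\le n^{-3}$, and the ratio bound holds for $f(x)\ge n^{-4}$ and $|y-x|\le3r$.

For each $1\le N\le cn$ there is a *zone of level $N$*, meaning an interval $[x-3r,x+3r]$ on which $F\asymp N$. To find one, move right in steps of $r$ from a point where $F\ge N$, and stop just before $F$ first drops below $N$.

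An *intensity* is a finite sum of terms $M\phi_{\mu,s}$ with $M\ge0$, $|\mu|\le P$, $\sigma\le s\le P$ and total mass at most $Pn$. For nonnegative functions define

$$\ell(G)=\sum_i\log(1+G(X_i))-\int G,\qquad \mathcal E_I(G,H)=\int_I\big(\sqrt{1+G}-\sqrt{1+H}\big)^2,$$

omitting $I$ when it is the whole line. By Cauchy–Schwarz,

$$\int_I|G-H|\le2\Big(\mathcal E_I(G,H)\int_I(1+H)\Big)^{1/2}+\mathcal E_I(G,H).\tag{2}$$

Choose $k^*<m$ and $g\in S(k^*,\sigma)$ attaining $\rho$ within a factor 2. Delete from $ng$ the terms with $|\mu|>R$ or $s>R$, and call the result $F^*$. Each deleted term has at least a quarter of its mass outside $[-R,R]$, so the deleted mass is at most $Cn\rho^2$. Hence

$$1\le D:=k^*+\mathcal E(F,F^*)\le Cn\rho^2 .$$

Let $\nu$ be the counting measure of the sample. With probability $1-O(n^{-2})$, all observations lie in $[-R,R]$ and

$$|\nu(I)-F(I)|\le C\big(\sqrt{LF(I)}+L\big)\quad\text{for all intervals }I,\tag{3}$$

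$$\ell(F)-\ell(F^*)\le PD.\tag{4}$$

Both follow from Bernstein's inequality. For (3), apply it to the intervals between the $j/n$ quantiles. For (4), let $y=(1+F)/(1+F^*)$. Since $|\log y|\le CL$, both $\log^2y$ and $\log y-1+1/y$ are at most $CL^2(1-y^{-1/2})^2$. Also $\int\log(1+F^*)\le P$. Thus the left side of (4) has mean and variance at most $PD$. We work on this event.

The function $\hat G=n\hat f$ maximizes $\sum_i\log G(X_i)-\int G$ over sums of $m$ terms with scales at least $\sigma$. Let $\omega_{ij}$ be the share of term $j$ in $\hat G(X_i)$. The likelihood equations give

$$M_j=\sum_i\omega_{ij},\qquad M_j\mu_j=\sum_i\omega_{ij}X_i,\tag{5}$$

and $s_j$ is the larger of $\sigma$ and the corresponding weighted standard deviation. So $\hat G$ is an intensity. Since $5R\phi_{0,R}\ge1$ on $[-R,R]$,

$$\ell(G)\le\ell(\hat G)+5R\quad\text{for every intensity with fewer than }m\text{ terms}.\tag{6}$$

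The *range* of a term is $[\mu-Ls,\mu+Ls]$. Outside its range, a term and its derivative are negligible. An interval $I$ with $|I|\le1$ is a *cell* for $G$ if $|I|\le s/L^2$ for every term of $G$ whose range meets $I$.

A *box* of width $w=2^i\sigma$ is a parameter set $\{jw\le\mu<(j+1)w,\ w\le s<2w\}$. There are at most $P/w$ relevant boxes of width $w$ or more.

**Lemma 1.** (i) On a cell $I$ for $G$, the function $1+G$ varies by a factor at most 2, and $|I||G'|\le1+G$. If $I$ is also a cell for $H$ and $u=G-H$, then $|I||u'|\le2L^4\sup_I|u|$. Consequently $|u|\ge\frac12\sup_I|u|$ on a subinterval of length $|I|/4L^4$.

(ii) A positive mixture, finite or continuous, of mass at most $Pn$ and with parameters in one box, can be replaced with negligible error by $O(L^4)$ terms in that box.

*Proof.* (i) A term whose range meets $I$ has logarithmic derivative at most $2L/s$ in absolute value on $I$. This gives the first statement. Since $|\phi_{\mu,s}^{(j)}|\le s^{-j-1}\sqrt{j!}$, the functions $u,u'$ differ negligibly from a Taylor polynomial of degree at most $L^2$ and its derivative. Apply Markov's inequality $|I|\sup_I|p'|\le2(\deg p)^2\sup_I|p|$.

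(ii) We match moments, as in reference [5]. For complex $\mu',s'$ within $s/10$ of $\mu,s$,

$$|\phi_{\mu',s'}(x)|\le Cs^{-1}e^{-c(x-\mu)^2/s^2}.$$

Divide the box into a bounded number of small pieces. On each piece, Cauchy's estimates make the Taylor remainder in the parameters negligible at degree $L^2$. By Carathéodory's theorem, $O(L^4)$ atoms match all moments up to that degree. ∎

The next lemma allows part of an estimate to be replaced at a small cost in terms. A point is *free* for $G$ if no term of scale less than $2\sigma$ has its mean at distance less than $4L\sigma$ from it. For $I=[z_1,z_2]\subset[-P,P]$, put

$$\chi(x)=\Phi\Big(\frac{x-z_1}{2\sigma}\Big)\,\Phi\Big(\frac{z_2-x}{2\sigma}\Big),$$

where $\Phi$ is the standard normal distribution function. A term whose range is at distance at least $2L\sigma$ from both endpoints is called *interior* if its mean is in $I$, and *exterior* otherwise.

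**Lemma 2.** Suppose $z_1,z_2$ are free for $G$. Up to negligible error, $\chi G$ is an intensity consisting of the interior terms of $G$ and at most $P$ new terms. The same holds for $(1-\chi)G$ with the exterior terms. Moreover, for any intensities $G,H$,

$$\ell(\chi G+(1-\chi)H)+\ell((1-\chi)G+\chi H)\ge\ell(G)+\ell(H).\tag{7}$$

*Proof.* Inequality (7) follows from concavity of the logarithm.

Let $\phi=\phi_{0,1}$ and $c_L=\int_1^\infty\phi(u-L)\,du/u\ge c/L$. Take $T=n^{o(1)}$ so large that all ranges lie within $T/2$ of the endpoint $z$, and set

$$\vartheta(y)=c_L^{-1}\int_0^T\phi_{Lt,t}(y)\,dt=c_L^{-1}\int_{|y|/T}^\infty\phi(u-L\,\mathrm{sgn}\,y)\,\frac{du}{u}.$$

For $0<|y|\le T$, this differs from $1_{\{y>0\}}$ by at most $CL\phi(L-1)(1+\log(T/|y|))$. For $|y|>T$ it lies in $[0,1]$. Convolve with $\phi_{0,2\sigma}$. It follows that, on $|x-z|\le T/2$, each function $\Phi(\pm(x-z)/2\sigma)$ is negligibly close to a positive mixture of densities $\phi_{y,t}$ with $t\ge2\sigma$ and $|y-z|\le Lt$.

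Multiply $G$ by one such function. A term whose range stays $2L\sigma$ away from $z$ is kept or deleted with negligible error. Any other term has $s\ge2\sigma$, by freeness, and $|\mu-z|\le2Ls$. The product $\phi_{\mu,s}\phi_{y,t}$ is a multiple of $\phi_{\mu',s'}$, where

$$s'^{-2}=s^{-2}+t^{-2},\qquad \frac{|\mu'-z|}{s'}\le\frac{|\mu-z|}{s}+\frac{|y-z|}{t}\le CL .$$

All these products have scales at least $\sqrt2\sigma$ and lie in $O(L^2)$ boxes. Merge them by Lemma 1(ii).

A second multiplication works in the same way and produces scales at least $2\sigma/\sqrt3>\sigma$. Finally, if $\chi=\Phi_1\Phi_2$, then $1-\chi=(1-\Phi_1)+\Phi_1(1-\Phi_2)$. ∎

The *layout* of an intensity is the multiset of boxes occupied by its terms. At most $(e(1+J/t))^t$ layouts of at most $t$ terms can be formed from $J$ boxes.

We now prove a description-length bound of the kind introduced by Barron and Cover [17]. The essential feature is that, once the layout is known, the exact parameters cost only $o(L)$ per term, however much cancellation occurs.

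**Lemma 3.** Let $\mathcal F$ be a deterministic family of layouts of at most $k$ terms. Outside a further event of probability $e^{-L^2}$, every intensity $G$ with layout in $\mathcal F$ satisfies

$$\ell(G)-\ell(F^*)+\frac{\mathcal E(G,F^*)}{5L}\le\log|\mathcal F|+k\log P+PD.\tag{8}$$

*Proof.* Fix a layout. Around each of its boxes, and each box of $F^*$, place a grid of mesh $w/L^2$ extending $3Lw$ to either side, where $w$ is the width. Add a unit grid on an interval $[-P,P]$ containing all ranges and $[-R,R]$. This produces at most $P(k+D)$ intervals, which are cells for $F^*$ and for every $G$ with this layout. Put $\lceil8L^4\rceil$ equally spaced nodes in each cell.

Let $\delta=n^{-o(1)}$ be chosen below. Take as thresholds $0$ and the numbers $\pm(1+\delta)^j$ of absolute value between $e^{-L^2}$ and $e^{L^2}$. The *pattern* of $G$ records whether $G(x)>t$ and whether $G(x)>F^*(x)+t$, for each node $x$ and threshold $t$.

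A linear combination of $q$ normal densities has at most $2(q-1)$ sign changes [18]. Indeed, remove the smallest variance by deconvolution and use induction: a point mass adds at most two sign changes, and Gaussian convolution adds none. The subgraphs of $k$-term intensities therefore have Vapnik–Chervonenkis dimension less than $4k$.

By Sauer's lemma [19], such a class cuts out at most $(eJ/4k)^{4k}$ subsets of $J\ge4k$ points. Here $J\le P(k+D)$, so there are at most $P^ke^{4D}$ patterns. Choose a deterministic representative $\tilde G$ of each pattern.

Let $G$ have representative $\tilde G$. On a cell $I$, put

$$W_I=|I|\sup_I(1+G+F^*),\qquad \alpha_I=\frac{\sup_I|G-F^*|}{\sup_I(1+G+F^*)},\qquad \xi_I=\mathcal E_I(F,F^*).$$

Lemma 1(i) gives $\alpha_I^2W_I\le P\mathcal E_I(G,F^*)$. Together with agreement of the patterns, it also gives

$$\sup_I|G-\tilde G|\le2\delta\min\big(\sup_I|G-F^*|,\ \sup_IG\big).$$

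Hence $\psi=\log((1+G)/(1+\tilde G))$ has supremum norm and total variation at most $P\delta\alpha_I$ on $I$. In this comparison the factors $P$ do not depend on $\delta$, and we take $P\delta\le1$.

The contribution of $I$ to $\ell(G)-\ell(\tilde G)$ is

$$\int_I\psi\,d(\nu-F)+\int_I\psi\,(F-1-G)+O\Big(\int_I(1+G)\psi^2\Big).$$

We have $F(I)\le2W_I+2\xi_I$ and, by (2),

$$\int_I|F-G|\le\alpha_IW_I+2\sqrt{W_I\xi_I}+\xi_I .$$

Integrating by parts and using (3), the contribution is at most $P\delta(\alpha_I^2W_I+\xi_I+1)$. Also $\mathcal E_I(G,\tilde G)\le P\delta^2\alpha_I^2W_I$. Sum over cells and choose $\delta$ small enough to obtain

$$|\ell(G)-\ell(\tilde G)|+\mathcal E(G,\tilde G)\le L^{-2}\mathcal E(G,F^*)+k+D.\tag{9}$$

Now put $y=(1+\tilde G)/(1+F)$ and $\zeta=1-1/L$. Convexity in the exponent, between $1/2$ and 1, gives

$$y^\zeta-1\le\zeta(y-1)-(1-\zeta)(\sqrt y-1)^2 .$$

Also $\int(1-y^\zeta)\le\int\min(1,F)\le P$ and $\mathbb E\prod_iy(X_i)^\zeta\le\exp\int F(y^\zeta-1)$. Therefore

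$$\mathbb E\exp\big\{\zeta[\ell(\tilde G)-\ell(F)]+\mathcal E(\tilde G,F)/L\big\}\le e^{P}.$$

Apply Markov's inequality and a union bound over the representatives of all layouts in $\mathcal F$. Since $\log|\mathcal F|\le CkL$, division by $\zeta$ changes this term by only $O(k)$. Thus

$$\ell(\tilde G)-\ell(F)+\mathcal E(\tilde G,F)/L\le\log|\mathcal F|+k\log P+PD .$$

Combine this with (4), (9) and $\mathcal E(G,F^*)\le3[\mathcal E(G,\tilde G)+\mathcal E(\tilde G,F)+D]$. ∎

We shall apply Lemma 3 to only polynomially many families, so we may assume it holds for all of them. In particular, taking all layouts of at most $k\le Pn$ terms,

$$\ell(G)-\ell(F^*)+\mathcal E(G,F^*)/5L\le CkL+PD.\tag{10}$$

**Lemma 4.** Let $G$ have $k\le Pn$ terms. Suppose $I\subset[-P,P]$ contains $t\ge1$ of their means and has endpoints free for $G$ and $F^*$. Then there is an intensity $G_2$ with at most $k-t+PD$ terms, satisfying $G_2\approx G$ beyond distance $2L\sigma$ from $I$, such that

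$$\ell(G)\le\ell(G_2)+t\log\Big(P\Big(1+\frac{|I|}{t\sigma}\Big)\Big)+PD .$$

*Proof.* By Lemma 2, take $G_1\approx\chi G+(1-\chi)F^*$ and $G_2\approx(1-\chi)G+\chi F^*$. Inequality (7) gives $\ell(G)-\ell(G_2)\le\ell(G_1)-\ell(F^*)$.

The intensity $G_1$ has at most $t$ terms in the $C(|I|/\sigma+L)$ boxes lying over $I$, and at most $PD$ other terms. Apply Lemma 3 to these families, indexed by $t$ and by the endpoints rounded outward to multiples of $\sigma$. ∎

We can now show that the constrained maximizer is nearly a penalized maximizer.

**Lemma 5.** Fix $\gamma>0$ and suppose

$$m\sigma\le n^{-3\gamma},\qquad n^\gamma D\le m\le n^{1-3\gamma}.\tag{11}$$

There is a number $\Lambda=\log(1/m\sigma)-o(L)$ such that every intensity with $k\le m+PD$ terms satisfies

$$\ell(G)-\Lambda k\le\ell(\hat G)-\Lambda m+PD.\tag{12}$$

*Proof.* We shall have $0<\Lambda\le AL$. First let $k<m$. If $\ell(G)\le\ell(F^*)-ALm$, then (12) follows from (6). Otherwise (10) gives $\mathcal E(G,F)\le Pm$.

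Divide a zone of level $N$ into at most $Pm$ cells for $G$. If $G>CN$ somewhere on a cell $I$, with $C$ large, then $1+G\ge4(1+F)$ throughout $I$. Hence $F(I)\le\mathcal E_I(G,F)$. By (3), such cells contain at most $Pm$ observations in all, with $P$ independent of $N$.

The zone contains at least $crN-CL$ observations. We may therefore choose $N=mn^{o(1)}$ so that at least $m$ observations have $G(X_i)\le CN$. Add $\phi_{X_i,\sigma}$ at $m-1-k$ of them. Each gains at least $\Lambda:=\log(1/N\sigma)-C$, and (6) gives (12).

Next let $m\le k\le m+PD$. Put $\omega=P_1D/m$, with $P_1=n^{o(1)}$ to be chosen. Some interval of length $\omega$ contains at least $m\omega/P$ means. Extend it in both directions to the nearest points free for $G$ and $F^*$. If the resulting interval $I$ contains $t$ means of $G$, then

$$|I|\le\omega+8L\sigma(t+k^*).$$

Choose $P_1$ so large that $t\ge k^*$ and that $G_2$ in Lemma 4 has fewer than $m$ terms. Applying the first case to $G_2$ gives

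$$\ell(G)-\Lambda k\le\ell(\hat G)-\Lambda m+PD+t\log(Pm\sigma+Pm\omega/t).$$

Since $Pm\sigma\le1$, the last term is at most $Pm\omega\le PD$. ∎

**Theorem 1.** Let $f$ be regular and fix $A\ge1$ and $\epsilon>0$. Uniformly in $2\le m\le n$ and $n^{-A}\le\sigma\le1$, with probability $1-O(n^{-2})$,

$$\|\hat f-f\|_1\le n^{\epsilon}(\rho+\Delta).$$

*Proof.* Put $\gamma=\epsilon/4$. Note that $n\Delta=m_*\sqrt{1+n\sigma}$ and $\|\hat G-F\|_1=2\int(F-\hat G)_+$.

By Lemma 1(ii), $\hat G$ is negligibly close to an intensity with at most $Pm_*$ terms. Inequalities (6) and (10) give $\mathcal E(\hat G,F)\le P(m_*+D)$. Then (2) gives $\|\hat G-F\|_1\le P\sqrt{n(m_*+D)}$. This proves the theorem if any condition in (11) fails, so assume (11).

The set where $F<mn^{3\gamma}$ has $F$-mass at most $Pmn^{3\gamma}$. The rest is covered by $P$ intervals $I_0$ of length $r$, each containing a point where $F=N\ge mn^{3\gamma}$. Here $N\le Cn$, and $F\asymp N$ on the concentric interval of length $3r$. It suffices to prove

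$$\int_{I_0}|\hat G-F|\le Pn^{3\gamma/2}\big(\sqrt{ND}+m\sqrt{1+N\sigma}\big).\tag{13}$$

*Step 1: clusters.* The points not free for $\hat G$ or $F^*$ have measure at most $Pm\sigma=o(r)$. Choose free endpoints $z_1,z_2$ on the two sides of $I_0$, at distances between $r/2$ and $r$. By Lemma 2, form

$$G_1\approx\chi\hat G+(1-\chi)F^* .$$

Call $z_1$, $z_2$, the means of $F^*$ and the means of the new terms *anchors*. There are at most $PD$ anchors.

Let $\lambda=n^{-\gamma}/m$, so that $N\lambda\ge n^{2\gamma}$ and $\lambda/\sigma\ge n^{2\gamma}$. A term is *fine* if its scale is at most $\lambda/4L$. Let $g_0$ be the sum of the terms of $G_1$ that are not fine.

Group the fine interior terms of $\hat G$ into clusters by linking means at distance at most $\lambda$. For a cluster $Q$, let $B_Q$ be its sum, $M_Q$ its mass and $w_Q$ its largest scale. Let $U_Q$ be the convex hull of its means, enlarged by $\lambda/2$ on each side. These intervals are disjoint. Put

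$$\theta_Q=N^{-1}\sup_{U_Q}|g_0-F^*|,\qquad K_0=\lceil2(A+2)/\gamma\rceil .$$

Assign each cluster to the first of the following types that applies.

1. *Exceptional:* a mean is within $\lambda$ of an anchor, or $\mathcal E_{U_Q}(F,F^*)>1$.
2. *Large:* it has more than $K_0$ terms.
3. *Broad:* $w_Q>\lambda n^{-\gamma}$.
4. *Misfit:* $\theta_Q^2N\lambda>n^{\gamma/2}$.
5. *Simple:* none of the above.

There are at most $PD$ exceptional clusters. Let $B$ be the sum of the simple clusters, and put $g=G_1-B$ and $E=\mathcal E(g,F^*)$. Let $k$ be the number of interior terms of $\hat G$ remaining in $g$.

Consider a misfit or simple cluster. On $U_Q$ we have $\hat G\approx G_1\approx g_0+B_Q$, and subintervals of length $\lambda/4L^3$ are cells for $g_0$ and $F^*$. Each such cell has $F$-mass at least $n^{2\gamma}/P$, whereas $\mathcal E_{U_Q}(F,F^*)\le1$. Lemma 1(i) therefore gives $F^*\asymp N$ on $U_Q$.

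The same lemma gives $|g_0-F^*|\ge\theta_QN/2$ on an interval of length $\lambda/P$. The ranges of the terms of $Q$ cover a length at most $P\lambda n^{-\gamma}$, and off these ranges $g\approx g_0$. Hence $\min(\theta_Q,1)^2N\lambda\le P\mathcal E_{U_Q}(g,F^*)$. Summing,

$$\#\{\text{misfit clusters}\}\le Pn^{-\gamma/2}E,\qquad \sum_{Q\text{ simple}}\theta_Q^2N\lambda\le PE.\tag{14}$$

The layout of a cluster can be described by giving the box of a widest term, its *root*, and then listing the other terms outward in order of their means. Each further box has at most $C(\lambda/\sigma+L)$ possibilities given its predecessor. Including markers for direction and termination, each nonroot term adds at most

$$\log(P\lambda/\sigma)=\Lambda-\gamma L+o(L)\tag{15}$$

to the logarithm of the number of layouts.

*Step 2: the simple clusters are small.* For simple $Q$, put $e_Q=\mathcal E(F^*+B_Q,F^*)$. Applying (2) on the ranges of its terms gives

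$$M_Q\le P\big(e_Q+\sqrt{e_QNw_Q}\big).\tag{16}$$

The derivative of $\log(1+u/x)$ with respect to $\log x$ has absolute value $u/(x+u)$. So the gains in $\ell$ from adding $B_Q$ to $g_0$ and to $F^*$ differ by at most

$$C\theta_Q\sum_i\min(1,B_Q(X_i)/N)\le C\theta_Q(M_Q+L).\tag{17}$$

For the last inequality, apply $\nu(I)\le2F(I)+CL$ to the level sets of each term and integrate over levels. Since $\theta_Q$ and $\theta_Q\sqrt{Nw_Q}$ are at most $n^{-\gamma/4}$, the bound (17) is at most $Pn^{-\gamma/4}(e_Q+1)$.

Take any $q$ simple clusters. Let $B'$ be their sum, $k'$ their number of terms, and $e'$ the sum of their $e_Q$. Apply (12) to $\hat G-B'$ and then use (17):

$$\ell(F^*+B')-\ell(F^*)\ge\Lambda k'-PD-Pn^{-\gamma/4}(e'+q).\tag{18}$$

First take the simple clusters whose roots have box width $w$. Since $wq\le1$, Lemma 3 and (15) bound the left side of (18) by

$$q\log(P/wq)+(k'-q)\Lambda+PD-e'/5L .$$

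Using $q\log(x/q)\le x$, we obtain

$$e'/6L+q\le q\log(Pm\sigma/wq)+PD\le P(m\sigma/w+D).$$

Summing over the $O(L)$ widths, all at most $\lambda$,

$$\sum_{Q\text{ simple}}e_Q\le Pm,\qquad \sum_{Q\text{ simple}}e_Qw_Q\le P(m\sigma+D\lambda).\tag{19}$$

Next take the simple clusters with $e_Q>L^3$. For these $k'\le K_0e'/L^3$, so (10) and (18) give

$$\sum_{Q\text{ simple},\ e_Q>L^3}e_Q\le PD.\tag{20}$$

There are at most $m$ clusters, and $m\lambda\le1$. By (16), (19) and Cauchy–Schwarz,

$$\int B\le P\big(m+m\sqrt{N\sigma}+\sqrt{ND}\big).\tag{21}$$

Put $V=D+n^{3\gamma}m^2(\sigma+1/N)$. From (14), (16), (19) and (20), with sums over simple clusters,

$$\sum_Q\theta_Q(M_Q+L)\le PD+P\sqrt E\,\Big(\frac m{N\lambda}+\sum_Q\frac{e_Qw_Q}{\lambda}\Big)^{1/2}\le PD+P\sqrt{EV}.\tag{22}$$

*Step 3: the remainder is accurate.* Apply (7) to $\hat G$ and $H=F^*+B$. The first glued function is negligibly close to $g+B$. The second is negligibly close to an intensity with at most $m-k+PD$ terms. Lemma 5 gives

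$$\ell(g+B)-\ell(F^*+B)\ge\Lambda k-PD.$$

By (17) and (22), therefore,

$$\ell(g)-\ell(F^*)\ge\Lambda k-PD-P\sqrt{EV}.\tag{23}$$

We now count layouts for $g$. Let $q\le m$ be the number of its interior terms that either are not fine or are roots of broad clusters. These terms lie in a fixed set of at most $Pmn^{2\gamma}$ boxes, so they cost $q\log(Pmn^{2\gamma}/q)$.

The roots of exceptional, large and misfit clusters cost at most $(A+2)L$ each. So do the new terms and the terms from $F^*$. By (14), all these number at most $PD+k/K_0+Pn^{-\gamma/2}E$.

The remaining terms, at most $k-q$ of them, each cost (15). The resulting families of layouts are indexed by these few counts, so Lemma 3 applies. Note that

$$q\log(Pmn^{2\gamma}/q)-q(\Lambda-\gamma L)\le q\log(Pn^{3\gamma}m^2\sigma/q)\le PV .$$

The saving $\gamma Lk$ in (15) absorbs both $(A+2)Lk/K_0$ and $k\log P$. Thus

$$\ell(g)-\ell(F^*)+E/6L\le\Lambda k+PV .$$

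Comparison with (23) gives $E\le PV+P\sqrt{EV}$, and hence $E\le PV$.

Finally, $\mathcal E(g,F)\le PV\le Pm\le N$, so (2) gives $\int_{I_0}|g-F|\le P\sqrt{NV}$. On $I_0$ we have $\hat G\approx g+B$. Adding (21) proves (13). ∎

**Theorem 2.** In the setting of Theorem 1, suppose also that

$$m_*\ge n^{1+\epsilon}\rho^2,\qquad m\le n^{1-\epsilon},\qquad m\sigma\notin(n^{-\epsilon},n^{\epsilon}).$$

Then $\|\hat f-f\|_1\ge n^{-\epsilon}\Delta$ with probability $1-O(n^{-2})$.

*Proof.* Put $\eta=\epsilon/5$. We first release $t$ terms at low cost. More precisely, we find an integer $t\le m$ with

$$t\ge m_*n^{-3\eta}/P\ge n^\eta D,\qquad t\sigma\le n^{-3\eta},$$

and an intensity $G_2$ with at most $m-t+PD$ terms. It will satisfy $G_2\approx\hat G$ outside an interval of length $o(r)$, and

$$\ell(G_2)\ge\ell(\hat G)-t\big[\log(1/t\sigma)-3\eta L+o(L)\big].\tag{24}$$

If $m\sigma\ge n^\epsilon$, merge $\hat G$ into $P/\sigma$ terms by Lemma 1(ii), and take $t=\lfloor n^{-3\eta}/\sigma\rfloor$.

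If $m\sigma\le n^{-\epsilon}$, write $\hat G$ with exactly $m$ terms, splitting one into copies if necessary. Some interval of length $n^{-3\eta}$ contains at least $mn^{-3\eta}/P$ means. Extending it to free endpoints at most doubles its length. Let $t$ count the means in the extended interval, and apply Lemma 4.

It follows that there cannot be $t$ terms whose insertions into $G_2$ give additive gains of at least

$$\log(1/t\sigma)-2\eta L\tag{25}$$

each. Inserting all but $PD$ of them would contradict (6) and (24).

A zone centered at $x$ contains the intervals $[x-2r,x-r]$ and $[x+r,x+2r]$. On at least one of them, which we call $Z$, we have $G_2\approx\hat G$.

*Case 1: $n\sigma\ge n^\eta$.* Use a zone of level $cn$. Divide each of the two candidate intervals into disjoint windows $[y-L\sigma,y+L\sigma)$. Discard the at most $D$ windows on which $\mathcal E(F,F^*)>1$. At least $1/P\sigma$ windows remain in each interval. On each of them, (2) and Lemma 1(i) give $\int|F-F^*|\le P\sqrt{n\sigma}$ and $F^*\asymp n$.

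For one such window, let $u=\phi_{y,\sigma}/(1+F^*)$ on the window and $u=0$ elsewhere. Put $\tau^2=\int u^2F\asymp1/n\sigma$, and define $z>0$ by $z^2/2=\log(1/t\sigma)-\eta L$. Call the window *rich* if $\int u\,d(\nu-F)\ge z\tau$.

Kolmogorov's lower exponential bound [20, Lemma 8.1] states that a standardized sum of independent centered variables bounded by $d$ exceeds $z$ with probability at least $e^{-(1+o(1))z^2/2}$, provided $z\to\infty$ and $zd\to0$. Here the variance is $(1+o(1))\tau^2$, $d\le C/\sqrt{n\sigma}$ and $z\asymp\sqrt L$. The expected number of rich windows is therefore at least $tn^\eta/P$.

The functions $u$ are nonnegative with disjoint supports. Their sample sums are thus negatively associated, and Chernoff's bound applies to the number of rich windows [21]. A union bound over $t$ and the two intervals shows that $Z$ contains at least $2t$ rich windows, with the required probability.

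Suppose a rich window has $\int|\hat G-F|\le\sqrt{n\sigma}$. By Lemma 1(i), the supremum norm and variation of $\hat G-F^*$ there are at most $P\sqrt{n/\sigma}$. Put $\hat u=\phi_{y,\sigma}/(1+\hat G)$ on the window. Then $\hat u-u$ has supremum norm and variation at most $P(n\sigma)^{-3/2}$. By (3),

$$\int\hat u\,d\nu-1=\int\hat u\,d(\nu-F)+\int\hat u\,(F-1-\hat G)\ge(z-C)\tau,$$

and $\int\hat u^2d\nu=(1+o(1))\tau^2$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, inserting $(z/\tau)\phi_{y,\sigma}$ gains at least $z^2/2-o(L)$, which exceeds (25).

These gains add over windows, so fewer than $t$ rich windows have so small an error. Hence $\|\hat G-F\|_1\ge t\sqrt{n\sigma}$.

*Case 2: $n\sigma<n^\eta$.* Use a zone of level $N=tn^{o(1)}$, large enough that $Z$ contains $2t$ observations. At an observation in $Z$ with $\hat G(X_i)\le L^3N$, inserting $\phi_{X_i,\sigma}$ gains more than (25). Thus at least $t$ observations in $Z$ have $\hat G(X_i)>L^3N$.

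By pigeonholing, there is a width $w$ such that $ct/L$ of these observations have the following property: terms of box width $w$ whose ranges contain $X_i$ supply a share at least $c/L$ of $\hat G(X_i)$.

If $w>r/10L$, then $\hat G\ge cL^2N$ on an interval of length $r/L^3$ about one such observation. The error is then at least $N/P$.

Otherwise, divide the line into intervals $J$ of length $2Lw$, and let $J'$ be $J$ enlarged by $4Lw$ on each side. Suppose $J$ contains $q\ge1$ of the selected observations. The terms involved have their ranges in $J'$, which lies in the zone. Their total mass $M$ is at least $cq/L$ by (5), and at least $cL^2Nw$ by their height. Since $F(J')\le CLNw\le M/4$,

$$\int_{J'}|\hat G-F|\ge M/2\ge cq/L .$$

The intervals $J'$ have bounded overlap, so $\|\hat G-F\|_1\ge t/P$.

In both cases $\|\hat G-F\|_1\ge n^{-4\eta}m_*\sqrt{1+n\sigma}$. ∎

To obtain rates we use an approximation device due to Kruijer, Rousseau and van der Vaart [7].

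**Lemma 6.** Let $f$ be regular and $\beta$-smooth, and put $s=n^{-1/(2\beta+1)}$. If $\sigma\le s$ and $m\ge n^\epsilon/s$ for some fixed $\epsilon>0$, then $\rho\le Ps^\beta$.

*Proof.* Let $T$ denote convolution with $\phi_{0,s}$, and fix an integer $J>\beta$. Put $f_1=\sum_{j=0}^{J-1}(1-T)^jf$, so that $Tf_1=f-(1-T)^Jf$.

The kernel of $(1-T)^j$ is a combination of a point mass and normal densities of scale $O(s)$, and it annihilates polynomials of degree less than $2j$. Let $U=\{f\ge n^{-3}\}$. For $x\in U$, the coefficients of $p_x$ about $x$ are at most $Pf(x)$, by Markov's inequality for polynomials. Hence, on $U$,

$$|(1-T)^Jf|\le Ps^\beta f,\qquad |f_1-f|\le Ps^{\min(\beta,1)}f .$$

So $g=T(f_11_U)$ is a positive mixture. By regularity, $|g-f|\le Ps^\beta f$ wherever $f\ge Kn^{-3}$, and both functions have mass at most $Pn^{-3}$ elsewhere. Thus $\|\sqrt g-\sqrt f\|_2\le Ps^\beta$. Merge $g$ into $P/s$ terms by Lemma 1(ii) and normalize. Finally, $(ns)^{-1/2}=s^\beta$. ∎

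**Corollary 1.** Take $m=\lceil\sqrt n\,\rceil$ and $\sigma=1/n$. For every $\beta>1/2$ and every regular $\beta$-smooth density,

$$\|\hat f-f\|_1\le n^{-\beta/(2\beta+1)+o(1)}$$

almost surely and in expectation.

*Proof.* Here $\Delta\le Cn^{-1/2}$. Apply Theorem 1, Lemma 6 and the Borel–Cantelli lemma. For the expectation, note that the error never exceeds 2. ∎

The exponent is the classical minimax exponent for smoothness $\beta$ [22].

**Corollary 2.** Let $f$ be regular and $\beta$-smooth for every $\beta$. Take $m=\lceil n^b\rceil$ and $\sigma=n^{-a}$, where $0<b<1$, $a>0$ and $a\ne b$. Then

$$\frac{\log\|\hat f-f\|_1}{\log n}\ \longrightarrow\ -\frac12+\Big(\min(a,b)-\frac{\min(a,1)}2\Big)_+\quad\text{in probability}.\tag{26}$$

In particular, the limit is $-1/2$ if and only if $b\le1/2$ and $a\ge2b$.

*Proof.* Lemma 6 gives $\rho=n^{-1/2+o(1)}$. Theorem 1 then gives the upper bound, and Theorem 2 gives the lower bound $n^{-o(1)}\Delta$.

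It remains to exclude exponents below $-1/2$. By (5), the mean of $\hat f$ is the sample mean $\bar X$. Both densities have absolute first moment $O(n^{-3})$ outside $[-P,P]$. Hence

$$|\bar X-\mathbb EX_1|\le P\|\hat f-f\|_1+O(n^{-3}),$$

and the central limit theorem completes the proof. ∎

Note 1: On the line $a=b$, only the upper bound in (26) has been proved.

Note 2: The proof of Theorem 1 uses (5) only to bound the means and scales. The theorem therefore holds for every member of the sieve whose means and scales are bounded by a given $n^{o(1)}$ and whose log-likelihood is within a given $n^{o(1)}$ of the maximum.

## 4. EXAMPLES

Reference [1] simulates a normal density, a two-term normal mixture and a log-normal density. All three are regular and $\beta$-smooth for every $\beta$.

For a finite normal mixture, $f(x)\ge t$ implies $|x|\le C\sqrt{\log(1/t)}$, and $|f^{(j)}(x)|\le C_j(1+|x|)^jf(x)$. For the log-normal density, $f(x)\ge t$ implies $|\log x|\le C\sqrt{\log(1/t)}$, and $|f^{(j)}(x)|\le C_jx^{-j}(1+|\log x|)^jf(x)$. In both cases $|x|$ and all the ratios $|f^{(j)}|/f$ are at most $t^{-o(1)}$ on $\{f\ge t\}$. Taylor's theorem gives the required conditions.

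With $m=\lceil\sqrt n\,\rceil$, Corollary 2 gives the following errors for each of the three densities, up to factors $n^{o(1)}$.

| Floor $\sigma$ | $n^{-0.1}$ | $n^{-0.25}$ | $n^{-0.4}$ | $n^{-0.6}$ | $n^{-0.8}$ | $n^{-a}$, $a\ge1$ |
|---|---|---|---|---|---|---|
| $L_1$ error | $n^{-0.45}$ | $n^{-0.375}$ | $n^{-0.3}$ | $n^{-0.3}$ | $n^{-0.4}$ | $n^{-0.5}$ |

The proof of Theorem 3 in reference [1] uses the variance floor $1/m$, that is, $a=b/2$. This lies on the rising branch, where the error is $m^{1/4}n^{-1/2+o(1)}$. With that floor, no growth rate $m=n^b$, $0<b<1$, gives the root-$n$ exponent. With the variance floor $m^{-4}$, every $b\le1/2$ does.

## 5. DISCUSSION

Priebe and Marchette compared the slow creation of terms to a penalty on the likelihood. Lemma 5 shows that a sieve with individual variances supplies such a penalty itself, at about $\log(1/m\sigma)$ per term. Corollary 1 shows that this penalty is enough for adaptation. For the densities of Corollary 2, and apart from the line $a=b$, growth that is slow enough for the root-$n$ exponent means exactly $m\le\min(\sqrt n,\sigma^{-1/2})$, at the level of exponents.

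The results concern the global maximizer and, for the upper bound, near-maximizers. They do not show that a recursive or EM procedure reaches one. They determine exponents only, and imply neither asymptotic normality nor good behavior in small samples. The estimate contains many narrow peaks, so its accuracy in $L_1$ should not be read as accuracy in the uniform norm or in the number of modes.

Regularity is used to supply observations of low density at which spare terms can be placed. One dimension is used in counting sign changes, in integrating by parts over intervals, and in finding free cut points. The exponents for densities with abrupt edges or polynomial tails, and for multivariate mixtures, are not determined here.

## REFERENCES

1. C. E. Priebe and D. J. Marchette, Adaptive mixture density estimation, *Pattern Recognition* **26**, 771–785 (1993).
2. U. Grenander, *Abstract Inference*. Wiley, New York (1981).
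3. S. Geman and C.-R. Hwang, Nonparametric maximum likelihood estimation by the method of sieves, *Ann. Statist.* **10**, 401–414 (1982).
4. C. R. Genovese and L. Wasserman, Rates of convergence for the Gaussian mixture sieve, *Ann. Statist.* **28**, 1105–1127 (2000).
5. S. Ghosal and A. W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, *Ann. Statist.* **29**, 1233–1263 (2001).
6. C. Maugis-Rabusseau and B. Michel, Adaptive density estimation for clustering with Gaussian mixtures, *ESAIM Probab. Statist.* **17**, 698–724 (2013).
7. W. Kruijer, J. Rousseau and A. van der Vaart, Adaptive Bayesian density estimation with location-scale mixtures, *Electron. J. Statist.* **4**, 1225–1257 (2010).
8. W. Shen, S. T. Tokdar and S. Ghosal, Adaptive Bayesian multivariate density estimation with Dirichlet mixtures, *Biometrika* **100**, 623–640 (2013).
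9. J. Kiefer and J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.* **27**, 887–906 (1956).
10. R. J. Hathaway, A constrained formulation of maximum-likelihood estimation for normal mixture distributions, *Ann. Statist.* **13**, 795–800 (1985).
11. K. Tanaka and A. Takemura, Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small, arXiv:math/0605148 (2006).
12. Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244 (2020).
13. Y. Zhang and S. Volgushev, Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures, arXiv:2604.12087 (2026).
14. Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566 (2026).
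15. M. Belkin, D. Hsu, S. Ma and S. Mandal, Reconciling modern machine-learning practice and the classical bias–variance trade-off, *Proc. Natl Acad. Sci. USA* **116**, 15849–15854 (2019).
16. J. A. Hartigan, A failure of likelihood asymptotics for normal mixtures, *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810 (1985).
17. A. R. Barron and T. M. Cover, Minimum complexity density estimation, *IEEE Trans. Inf. Theory* **37**, 1034–1054 (1991).
18. A. T. Kalai, A. Moitra and G. Valiant, Efficiently learning mixtures of two Gaussians, *Proc. 42nd ACM Symp. Theory of Computing*, 553–562 (2010).
19. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13**, 145–147 (1972).
20. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, Berlin (1991).
21. D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, *Random Structures Algorithms* **13**, 99–124 (1998).
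22. L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York (1985).
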